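# Shifting Experts and the Floating Floor Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line binary prediction with absolute loss, where the master competes with the best sequence of $n$ experts that shifts at most $S$ times in $T$ trials. The classical bound charges each shift $\ln n$ for the new expert and about $\ln(T/S)$ for its time. We determine the correct charge up to an additive constant. For all $n\ge16$, $S\ge0$ and $T\ge(S+1)\ln^4n$, the minimax regret is
$$\sqrt{\tfrac T2\Big((S+1)\ln n-\tfrac12\ln\ln n+S\ln\ln\ln n+O(S+1)\Big)}.$$
An algorithm that knows $S$ and $T$ and takes $O(n)$ time per trial attains this bound apart from the term $-\frac12\ln\ln n$. We also solve the shifting game with continuous experts, in the limit of many shifts and long segments. There the charge is $\ln n+\ln\ln n+1+o(1)$, so allowing experts to split changes the second-order term.

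## 1 Introduction

In the expert setting [LW94, Vov90, CBFH+97], a master algorithm repeatedly sees the predictions of $n$ experts, makes its own prediction, and then learns the label. We work with the absolute loss, binary experts and labels, and a master that predicts in $[0,1]$. When the data change over time, the natural benchmark is the best *sequence* of experts with at most $S$ shifts [HW98]. The regret is the loss of the master minus the loss of that sequence.

Exponential weights on $e^\Lambda$ alternatives have regret at most $\sqrt{T\Lambda/2}$ in $T$ trials. We measure every regret $R$ on this scale and call $2R^2/T$ its *cost*. The Fixed Share algorithm has cost at most $(S+1)\ln n+S\ln(eT/S)$ [HW98, CBL06], so each shift pays for naming an expert and for naming a time. The standard lower bound concatenates $S+1$ static games and gives about $\ln n-\frac12\ln\ln n$ per segment. The full charge for the time is unnecessary, since regret of order $\sqrt{(S+1)T\ln n}$ is attainable [BCNS12, PHMH24]. To our knowledge the true charge has not been determined.

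Without shifts, binomial weights improve on exponential weights [CBFHW96, FHMM23]. Abernethy, Langford and Warmuth [ALW06] obtained such weights for real-valued predictions by solving a relaxed game in which experts are divisible. They asked whether the technique extends to shifting experts.

We show that it does. With many shifts and long segments, the continuous game costs
$$\min_{\alpha>0}\,(1+n\alpha)\ln(1+1/\alpha)=\ln n+\ln\ln n+1+o(1)$$
per shift, and splitting every expert in half is asymptotically optimal for the adversary.

Our main result is that whole experts behave differently. For $n\ge16$ and $T\ge(S+1)\ln^4n$, their minimax cost is
$$(S+1)\ln n-\tfrac12\ln\ln n+S\ln\ln\ln n+O(S+1).$$
Thus the time of a shift costs $\ln\ln\ln n+O(1)$, however long the segments are. The upper bound uses a floor on the weights that follows the current leader. The lower bound uses fair coins and lets many candidate shift times compete. We also obtain the corresponding bounds, with a slightly larger error term, when the best sequence makes at most $k$ mistakes and the number of trials is unlimited.

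Some ingredients are known. Floors on the weights go back to [LW94, HW01]. The master for the continuous game is the shifted-entropy algorithm of [BCNS12], analysed with Hoeffding's inequality, and our contribution there is the matching adversary. The mechanism in our lower bound for whole experts is the one that gives last passage percolation on $K$ sites with Gumbel weights the speed $\ln K+\ln\ln K+o(1)$ [BD04, CQR13].

*Summary of paper:* Section 2 defines the game and states the main theorem. Section 3 solves the continuous game. Section 4 proves the upper bounds for whole experts, and Section 5 proves the lower bound. Section 6 lists what remains open.

## 2 The Shifting Game

In trial $t$ every expert predicts in $\{0,1\}$, the master predicts $\hat y_t\in[0,1]$, and the adversary reveals $y_t\in\{0,1\}$. The loss of a prediction is its distance from $y_t$. A *comparator* is a sequence of experts $i_1,i_2,\dots$ that changes at most $S$ times.

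Let $R(n,S,T)$ be the minimax regret over $T$ trials. Let $M(n,S,k)$ be the minimax total loss under the *$k$-mistake rule*: the number of trials is unlimited, but some comparator makes at most $k$ mistakes. The master knows the parameters of its game.

We define *gain* as one minus twice the loss. The gains of the experts in a trial form a vector $g\in\{\pm1\}^n$. If $\Gamma$ is the largest total gain of a comparator, then twice the regret equals $\Gamma$ minus the total gain of the master. Throughout, $L=\ln n$, and $C$ denotes absolute constants.

### 2.1 The Minimax Value

The following description of the value is standard.

**Lemma 1.** *$2R(n,S,T)$ is the maximum of $\mathbb E\,\Gamma$ when the labels are fair coins and the experts' predictions may depend on the past.*

*Proof.* Against fair labels every master has expected gain zero, which gives one inequality.

For the other, let $\ell(h)$ be the maximal conditional expectation of $\Gamma$ after a history $h$ of gain vectors. If label 1 gives the next gain vector $g$, then label 0 gives $-g$, and $\ell(h)\ge\frac12(\ell(h,g)+\ell(h,-g))$. Changing one gain vector changes $\Gamma$ by at most 2. The master may therefore choose $2\hat y-1=\frac12(\ell(h,g)-\ell(h,-g))$. With this choice, $\ell$ minus the master's total gain never increases. □

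Put
$$Q=(S+1)L-\tfrac12\ln L+S\ln\ln L .$$

**Theorem 1.** *For all $n\ge16$, $S\ge0$ and $T\ge(S+1)L^4$,*
$$\Big|\,\frac{2R(n,S,T)^2}{T}-Q\,\Big|\le C(S+1).$$

The two inequalities follow from Theorems 4 and 5.

## 3 The Continuous Game

### 3.1 Shifting among Divisible Experts

The experts now form the interval $[0,n]$, and in each trial the adversary chooses which measurable part predicts 1. A comparator is a sequence of functions $u_t:[0,n]\to[0,1]$ with
$$\int u_t=1,\qquad \sum_t\int(u_{t+1}-u_t)_+\le S .$$
It holds one unit of mass and may move $S$ units in total. Its gain is $\sum_t\int u_tg_t$. Call the minimax regret $\widetilde R(n,S,T)$. Whole experts are a special case, so $R\le\widetilde R$.

For $n>2$ define
$$\widetilde\Lambda(n)=\min_{\alpha>0}\,(1+n\alpha)\ln(1+1/\alpha).$$
The minimum is attained, because the expression is unbounded as $\alpha\to0$ and approaches $n$ from below as $\alpha\to\infty$. For large $n$ the minimizer is close to $1/(nL)$ and $\widetilde\Lambda(n)=L+\ln L+1+o(1)$.

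**Theorem 2.** *Let $n>2$. For all $S$ and $T$, $\widetilde R\le\sqrt{T(S+1)\widetilde\Lambda(n)/2}$. For fixed $n$, as $S/T\to0$ with $S>0$, $\widetilde R\ge(1-o(1))\sqrt{TS\widetilde\Lambda(n)/2}$.*

In the rest of this section, $\alpha$ is the minimizer, $W=1+n\alpha$ and $c=\ln(1+1/\alpha)$. Then $\widetilde\Lambda(n)=Wc$, and the first-order condition reads
$$W=n\alpha(1+\alpha)c.\tag{1}$$

### 3.2 A Strategy for the Master

The master keeps levels $z_t:[0,n]\to[0,c]$ whose weights $w_t=\alpha(e^{z_t}-1)$ integrate to one, starting from a constant $z_1$. It predicts with the $w_t$-average of the experts. The next level is $z_t+\beta g_t-b_t$ clipped to $[0,c]$, where the scalar $b_t$ restores the normalization.

Let $F(z)=\alpha(e^z-1-z)$ on $[0,c]$, continued with slope 0 on the left and slope 1 on the right. For $u\in[0,1]$, clipping $z$ does not increase $F(z)-uz$. Also, $b_t$ minimizes the convex function $b+\int F(z_t+\beta g_t-b)$. Hence for any $b$, writing $d=\beta g_t-b$,
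$$\int\big(F(z_{t+1})-u_tz_{t+1}\big)\le b+\int F(z_t+d)-\int u_t(z_t+\beta g_t).$$
Since $F(z)\le\alpha(e^z-1-z)$ everywhere,
$$F(z_t+d)\le F(z_t)+w_td+(w_t+\alpha)(e^d-1-d).$$
Choose $b$ so that $\int(w_t+\alpha)e^d=W$. By Hoeffding's lemma for the density $(w_t+\alpha)/W$, the last term integrates to at most $W\beta^2/2$.

So $\int(F(z)-u_tz)$ grows in trial $t$ by at most $\beta\int(w_t-u_t)g_t+W\beta^2/2$. The moves of the comparator add at most $cS$ in total. This quantity starts nonpositive, by convexity of $F$, and is always at least $-c$. Therefore
$$\beta\sum_t\int(u_t-w_t)g_t\le c(S+1)+TW\beta^2/2 .$$
Optimizing $\beta$ proves the upper bound of Theorem 2.

### 3.3 Even Splits for the Adversary

The adversary halves every set of experts with a common history and lets the halves disagree. It then picks a label farthest from $\hat y_t$. The master's gain is at most zero, and the mass ends up uniformly spread over the gain sequences $\{\pm1\}^T$. It remains to find a good comparator.

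Consider a Markov chain on $[\alpha,1+\alpha]$. From $q$ it moves to $q^\circ=q(1+\eta g)$, where $g$ is a fair sign, and is then clipped back to the interval. Start it in a stationary law, which exists by compactness and continuity. The expected upward and downward corrections due to clipping are equal, and we call them $\rho$. For smooth $f$, stationarity gives, as $\eta\to0$,
$$\tfrac{\eta^2}2\,\mathbb E[q^2f''(q)]+O(\eta^3)=\rho\,\big(f'(1+\alpha)-f'(\alpha)+O(\eta)\big).$$
Take $f=-\ln q$ and then $f=q\ln q$. With (1) we get
$$\rho=(1+O(\eta))\frac{\eta^2W}{2nc},\qquad \mathbb Eq=\frac Wn+O(\eta).$$

Map $[\alpha(1-\eta),(1+\alpha)(1+\eta)]$ affinely onto $[0,1]$, and let $p_t,p_t^\circ$ be the images of $q_t,q_t^\circ$. We construct bits $h_t$ whose conditional mean given the past of the chain is $p_t$.

Given $h_t$, draw $g_t$ with probabilities $p_t^\circ(g)/(2p_t)$ if $h_t=1$, and $(1-p_t^\circ(g))/(2-2p_t)$ if $h_t=0$. Then $g_t$ is fair, and once it is seen the conditional mean of $h_t$ is $p_t^\circ$. To obtain $h_{t+1}$, flip the bit in one direction only, with the probability needed to change this mean to $p_{t+1}$.

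Set $u_t=\mathbb E[h_t\mid g_1,\dots,g_T]$. Up to factors $1+O(\eta)$, its mass is $n\mathbb Ep_t=1$ and its gain per trial is $n\mathbb E[p_t^\circ g_t]=\eta W$. By Jensen's inequality it moves at most $(1+O(\eta))\eta^2W/(2c)$ per trial. The mass is the same in all trials. We make it exactly one by mixing with the constant function 0 or 1, which preserves these estimates.

Finally choose $\eta$ so that $T\eta^2W/(2c)=(1-o(1))S$ and the total movement is at most $S$. The gain is then $(1-o(1))\sqrt{2TSWc}$, which completes the proof of Theorem 2. □

## 4 Whole Experts

### 4.1 A Floor that Follows the Leader

The numbers $w_t+\alpha$ in Section 3.2 are exponential weights kept above a floor $\alpha$. The floor multiplies the cost by $1+n\alpha$, so its total mass must be about $1/L$. The largest weight can be about 1, and a shift therefore costs about $\ln(nL)$.

For whole experts we put the floor at $\theta/n$ times the largest weight, so a shift costs $\ln(n/\theta)$. This floor is cheap while the leader holds less than a fraction $1/L$ of the weight. Between $1/L$ and 1, the power $1+1/\ln L$ is within a constant factor of a linear function. Subtracting this power from the potential supplies curvature of order $1/\ln L$, which pays for the floor when $\theta$ is of that order.

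We state the construction in enough generality for two uses. Fix $n\ge16$, $\gamma\ge1$ and $A_0\in\{0,1\}$, and put
$$\kappa=\frac1{\ln L}\le1,\qquad\theta=\frac{\kappa}{4000\gamma^2},\qquad c=\ln\frac n\theta .$$
Let $v=(v_{ij})$ consist of $J$ groups of $n$ positive weights, with the group index $j$ taken modulo $J$. Let $N_j$ be the Euclidean norm of group $j$. The *floor* of group $j$ is $\phi_j=\theta N_{j-1}/n$.

Let $H(z)=z-1-\ln z$ for $z\ge1$, and $H(z)=0$ otherwise. Define
$$A=A_0+\sum_{i,j}\phi_jH\Big(\frac{v_{ij}}{\phi_j}\Big),\qquad B_j=\frac{N_j}{27}\Big(\frac{N_j}A\Big)^{\kappa},\qquad B=\sum_jB_j,$$
and let $Z=A-B$ and $U=\ln Z$.

**Lemma 2.** *$U$ is continuously differentiable and has the following properties.*

*(a) $\frac29(A_0+\|v\|_1)\le Z\le A_0+\|v\|_1$.*

*(b) Raising some weights, each to a value not above its current floor, does not increase $U$.*

*(c) Suppose that no weight equals its floor and that $1\le|g_{ij}|\le\gamma$ for all $i,j$. Then the second derivative of $U$ in the direction $(g_{ij}v_{ij})$ is at most $J\kappa/(400L)$.*

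*Proof.* (a) We have $z/2-1\le H(z)\le z$ and $\sum_jN_j\le\|v\|_1$. Hence
$$A_0+\|v\|_1/3\le A\le A_0+\|v\|_1 .$$
In particular $\sum_jN_j\le3A$, which gives $B\le A/3$. This proves (a). Differentiability follows from that of $H$.

(b) The norms and floors do not decrease. The raised weights contribute zero to $A$ both before and after the change. Every other term of $A$ is nonincreasing in its floor. So $A$ does not increase and $B$ does not decrease.

(c) Primes denote derivatives along the line in the given direction. Put $m_j=N_j'/N_j$ and $\nu_j=N_j''/N_j$. These are the mean and variance of $g_{ij}$ under the probabilities $v_{ij}^2/N_j^2$. Thus
$$|m_j|\le\gamma,\qquad\nu_j\ge0,\qquad\nu_j+m_j^2\ge1 .$$
A term of $A$ with $v_{ij}>\phi_j$ has second derivative
$$\phi_j(g_{ij}-m_{j-1})^2-\phi_j''\ln(v_{ij}/\phi_j)\le4\gamma^2\phi_j .$$
Therefore $A''\le4\gamma^2\theta\sum_jN_j$.

Let $\delta_j=m_j-A'/A$. Differentiating $B_j$ gives
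$$\frac{B_j'}{B_j}=\frac{A'}A+(1+\kappa)\delta_j,\qquad
\frac{B_j''}{B_j}=(1+\kappa)\nu_j-\kappa\frac{A''}A+\kappa(1+\kappa)\delta_j^2 .$$
The coefficient of $A''$ in $Z''$ is $1+\kappa B/A\le4/3$. With $b_j=B_j/Z$ we obtain
$$U''=\frac{Z''}Z-(U')^2\le\frac{\kappa}{600Z}\sum_jN_j-\Big[\sum_jb_j(\nu_j+\kappa\delta_j^2)+(U')^2\Big].\tag{2}$$

We bound the bracket from below. The formula for $B_j'$ yields
$$m_j=\delta_j+U'+(1+\kappa)\sum_lb_l\delta_l .$$
Use the norm $\|f\|^2=\sum_jb_jf_j^2$. Since $\sum_jb_j\le\frac12$, the triangle and Cauchy–Schwarz inequalities give $\|m\|\le2\|\delta\|+|U'|$. Hence
$$\sum_jb_j\le\sum_jb_j(\nu_j+m_j^2)\le\sum_jb_j\nu_j+8\|\delta\|^2+2(U')^2 .$$
Multiplying by $\kappa/8$ shows that the bracket in (2) is at least $\kappa B/(8Z)$. Thus
$$U''\le\frac\kappa Z\sum_jN_j\Big(\frac1{600}-\frac{(N_j/A)^\kappa}{216}\Big).$$
If $N_j/A\ge1/L$, then $(N_j/A)^\kappa\ge1/e$, and the $j$th term is negative because $216e<600$. Otherwise $N_j/Z\le3/(2L)$, and the term contributes at most $\kappa/(400L)$. □

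We will apply Taylor's formula to $U$ along analytic curves. By continuity it suffices to treat curves on which no weight starts at its floor. Such a curve meets the floors at only finitely many points, so part (c) applies.

### 4.2 The Floating Floor Algorithm

Take one group, $A_0=0$ and $\gamma=1$. Then $U(\lambda v)=U(v)+\ln\lambda$, so the numbers $w_i=v_i\,\partial U/\partial v_i$ sum to one. For $g\in\{\pm1\}^n$, the second derivative of $s\mapsto U(ve^{sg})$ is the derivative in Lemma 2(c) plus $\sum_iw_ig_i^2=1$. With $\sigma=1+1/(400L)$, it follows that
$$U(ve^{\beta g})\le U(v)+\beta\,w\cdot g+\sigma\beta^2/2 .\tag{3}$$
Some $w_i$ may be negative. We handle them with surrogate gains, in the spirit of [CO18].

> **Algorithm 1** `FloatingFloor`
>
> Start with $v=(1,\dots,1)$. In each trial:
> 1. Let $p$ be the probability vector proportional to $(\max\{w_i,0\})_i$, and predict with the $p$-average of the experts.
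> 2. After seeing the label, set $\tilde g_i=g_i$ if $w_i\ge0$, and $\tilde g_i=1$ otherwise. Multiply $v_i$ by $e^{\beta\tilde g_i}$.
> 3. Replace every $v_i$ by $\max\{v_i,\ e^{-c}\max_lv_l\}$.

A trial takes $O(n)$ arithmetic operations.

**Theorem 3.** *Let $n\ge16$, $S\ge0$ and $\Lambda=(S+1)L+S(\ln\ln L+9)+2$. For every $T$, Algorithm 1 with $\beta$ tuned to $S$ and $T$ has regret at most $\sqrt{T\Lambda/2}$. For every $k$,*
$$M(n,S,k)\le k+\sqrt{k\Lambda}+\Lambda .$$

*Proof.* Put $D=L+\ln\frac92+cS$. We have $c=L+\ln\ln L+\ln4000\le5L$, from which $\sigma D\le\Lambda$.

If the negative entries of $w$ sum to $-\omega$, then $w\cdot\tilde g=(1+\omega)\,p\cdot g-\omega\le p\cdot g$. The right side is the master's gain. Step 3 does not increase $U$, by Lemma 2(b). So (3) and Lemma 2(a) show that the final value of $U$ is at most
$$L+\beta\sum_tp_t\cdot g_t+\sigma\beta^2T/2 .$$
Now follow the best comparator through the updates. Since $\tilde g\ge g$ and each shift loses at most a factor $e^c$, the largest final weight is at least $e^{\beta\Gamma-cS}$. By Lemma 2(a),
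$$\beta\Big(\Gamma-\sum_tp_t\cdot g_t\Big)\le D+\sigma\beta^2T/2 .$$
The choice $\beta=\sqrt{2D/(\sigma T)}$ proves the first claim.

For the $k$-mistake rule we use the prediction rule of [ALW06] with our potential. Let $v^y$ be obtained from $v$ by multiplying the weights of the experts that disagree with $y$ by $e^{-2\beta}$. Suppose $\lambda=\sigma\beta/2<1$, and put $\Phi=U/(2\beta(1-\lambda))$. By (3), the average of $\Phi(v^0)$ and $\Phi(v^1)$ is at most $\Phi(v)-\frac12$.

Predict with the point of $[0,1]$ nearest to $\frac12(\Phi(v^1)-\Phi(v^0)+1)$. Whenever the loss is positive, $|\hat y-y|+\Phi(v^y)\le\Phi(v)$. In that case move to $v^y$ and apply Step 3. Otherwise leave $v$ unchanged.

The largest final weight is at least $e^{-2\beta k-cS}$. So the total loss is at most
$$\frac{D+2\beta k}{2\beta(1-\lambda)}\le\frac{k+\Lambda/(4\lambda)}{1-\lambda}.$$
Taking $\lambda=\sqrt\Lambda/(2\sqrt k+2\sqrt\Lambda)$ gives the second claim. □

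Algorithm 1 fixes $p$ before seeing the experts' predictions. Its regret bound therefore also holds in the allocation setting of [FS97]. For a fixed sequence of losses in $[0,1]$, random rounding gives the same bound in expectation.

### 4.3 Floating Floors with Binomial Weights

The cost $\Lambda$ exceeds $Q$ by $\frac12\ln L+O(S+1)$. Binomial weights recover the missing term.

**Theorem 4.** *For $n\ge16$, $S\ge0$ and $T\ge(S+1)L^4$, we have $2R^2/T\le Q+C(S+1)$.*

*Proof.* Theorem 3 covers bounded $n$, and also the case $S+1>\ln L$. So assume that $n$ is large and $S+1\le\ln L$. Use Lemma 2 with $J=S+1$, $A_0=1$ and $\gamma=9$. Put
$$Q'=L+cS-\tfrac12\ln L=Q+O(S),\qquad\beta=\sqrt{2Q'/T}\le\tfrac1{10},\qquad a=\beta T .$$
Define $\psi(G)=\exp\min\{2\beta(G-a),\ \beta(G-a)/2\}$ and its binomial averages
$$\psi_t(G)=2^{-(T-t)}\sum_r\binom{T-t}r\,\psi\big(G+2r-(T-t)\big).$$
Then $\psi_t(G)$ is the average of $\psi_{t+1}(G+1)$ and $\psi_{t+1}(G-1)$, and their ratio lies in $[e^\beta,e^{4\beta}]$.

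For $0\le j\le S$, let $G_{ij}$ be the best gain in the first $t$ trials of a sequence that has used at most $j$ shifts and is about to follow expert $i$. Set $v_{ij}=e^{c(S-j)}\psi_t(G_{ij})$. We track $\mathbb EU$ under fair labels and arbitrary adaptive predictions of the experts.

A trial first adds $g_i$ to $G_{ij}$ and advances $t$. The two labels lead to the endpoints of a segment $v_{ij}(1+s\eta_{ij})$, $-1\le s\le1$. By the ratio bound, the relative speeds $|\eta_{ij}/(1+s\eta_{ij})|$ lie in $[\beta/3,3\beta]$. Since $J\kappa\le1$, Lemma 2(c) shows that $\mathbb EU$ grows by at most $\beta^2/L$.

Next, for $j\ge1$, $G_{ij}$ is raised to $\max_lG_{l,j-1}$ if that is larger. The new weight is $e^{-c}\max_lv_{l,j-1}\le\phi_j$, so $U$ does not increase. Over all trials, $\mathbb EU$ grows by at most $2Q'/L=O(S+1)$.

To bound the initial value, note that $\psi(G)\le e^{\beta(G-a)}e^{-\beta|G-a|/2}$. Tilt the law of a sum of $T$ fair signs by $e^{\beta G}$. The tilted law has atoms of size at most $C/\sqrt T$, so
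$$\psi_0(0)\le e^{-\beta a}(\cosh\beta)^T\frac{C}{\beta\sqrt T}\le\frac{Ce^{-Q'}}{\sqrt L}=\frac{C}{ne^{cS}} .$$
By Lemma 2(a), $U$ starts below an absolute constant.

At the end, the same lemma gives
$$U+\ln\tfrac92\ge\ln(1+\psi(\Gamma))\ge\beta(\Gamma-a)/2 .$$
Hence $\beta\,\mathbb E\Gamma\le2Q'+C(S+1)$. By Lemma 1,
$$\frac{2R^2}T\le\frac{(2Q'+C(S+1))^2}{4Q'}=Q+O(S+1).\qquad\square$$

## 5 A Matching Adversary

The adversary only tosses coins. The work lies in finding a comparator that exploits its freedom to choose when to shift.

**Theorem 5.** *Let all labels and expert predictions be independent fair coins. For $n\ge16$, $S\ge0$ and $T\ge(S+1)L^4$,*
$$(\mathbb E\Gamma)^2/(2T)\ge Q-C(S+1).$$
*This holds even if the comparator may use only $2\lfloor n/3\rfloor$ of the experts.*

Enlarging $C$ makes the claim trivial for bounded $n$, so we assume that $n$ is large. We first argue with Brownian gains and then return to coins.

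### 5.1 Competing Shift Times

Let $K=\lceil\sqrt L\,\rceil$. A *window* is a time interval of length $K-1$ with $K$ marked points at unit spacing. Lay out windows $0,\dots,S+1$, starting at time zero and separated by stretches of length $d=\lceil2L\rceil$. The total length is $\tau\le3(S+1)L$.

The cumulative gains of the experts are independent standard Brownian motions. The *score* of an expert on an interval is its gain minus half the length of the interval.

Form two disjoint teams of $\lfloor n/3\rfloor$ experts. In stage $j=1,\dots,S+1$, the comparator follows a member of team $j\bmod2$ from a marked point of window $j-1$ to a marked point of window $j$. Stages of the same parity cover disjoint times, so different stages use independent increments.

Let $V_j(b)$ be the best score of such a path from time zero to the point $b$ of window $j$. Thus $V_0$ is zero at time zero and $-\infty$ elsewhere. Let $P_j=\sum_be^{V_j(b)}$.

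Fix a stage $j$ and condition on the earlier stages. The numbers $\pi_a=e^{V_{j-1}(a)}/P_{j-1}$ sum to one. Each team member has a best entry point $a$ and a best exit point $b$, which maximize its own score $Y$ in this stage. Give it the *value* $\xi=\pi_ae^Y/n$. The following estimate is proved in the appendix.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, for all large $n$, every exit point $b_0$ and $1\le s\le e^K$, each team member satisfies*
$$\Pr(b=b_0,\ \xi>1/s)\ge\frac{c_1s}{nK}.$$

Let $\xi_b$ be the largest value of a member with exit point $b$, or zero if there is none. Then $e^{V_j(b)}\ge nP_{j-1}\xi_b$. The $r$th largest $\xi_b$ turns out to be at least of order $1/r$, and the resulting harmonic sum produces the triple logarithm.

**Lemma 4.** *For all large $n$, $\mathbb EV_{S+1}(\tau)\ge Q-C(S+1)$.*

*Proof.* For $r\le K/2$, let $\zeta_r$ be the reciprocal of the $r$th largest $\xi_b$. Fix $s\in[1,e^K]$ and expose the team members one at a time. While fewer than $r$ exit points have received a value above $1/s$, the next member adds a new one with probability at least $c_1s/(2n)$, by Lemma 3.

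Put $c_2=\min\{1,c_1/8\}$. Comparison with a binomial variable of mean at least $c_2s$, followed by the Chernoff bound, gives
$$\Pr(\zeta_r\ge s)\le e^{-c_2s/8}\qquad\text{for }2r/c_2\le s\le e^K .$$
Let $\bar\zeta_r$ be $\zeta_r$ clipped to $[1,e^K]$. Integrating the tail gives $\mathbb E\bar\zeta_r\le10r/c_2$. The function $\ln\sum_r1/x_r$ is convex and decreasing. By Jensen's inequality,
$$\mathbb E\ln\sum_{r\le K/2}\frac1{\bar\zeta_r}\ \ge\ \ln\sum_{r\le K/2}\frac{c_2}{10r}\ \ge\ \ln\ln K-C.\tag{4}$$

The random variable in (4) is at most $\ln K$. It is also at most $\ln(P_j/(nP_{j-1}))$, unless $\zeta_{\lfloor K/2\rfloor}>e^K$. That event has probability at most $\exp(-c_2e^K/8)$.

On that event, use one fixed team member from the point of largest $\pi_a$ to the end of window $j$. Its score $Y_0$ is Gaussian with $\|Y_0\|_2=O(K^2)$, and $\ln(P_j/(nP_{j-1}))\ge Y_0-L-\ln K$. By Cauchy–Schwarz, the event changes the expectation by $O(1)$. Hence
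$$\mathbb E\ln(P_j/P_{j-1})\ge L+\ln\ln K-C.\tag{5}$$

The last stage must end at $\tau$. There Lemma 3 gives $\Pr(1/\xi_\tau\ge s)\le e^{-c_2s/K}$ for $1\le s\le e^K$. So the clipped reciprocal has mean at most $1+K/c_2$. Jensen's inequality and the same treatment of the exceptional event give
$$\mathbb E\big[V_{S+1}(\tau)-\ln P_S\big]\ge L-\ln K-C .$$
Add (5) for $j=1,\dots,S$. The lemma follows because $P_0=1$ and $\ln K=\frac12\ln L+O(1)$. □

### 5.2 From Brownian Motion to Coins

We use Tusnády's inequality [BM89]: a sum $G$ of $r$ fair signs can be coupled with a standard normal $X$ so that $|G-\sqrt rX|\le2+X^2/4$.

*Proof of Theorem 5.* Give each unit of time $m=\lfloor T/\tau\rfloor\ge L^3/4$ trials. The marked points cut time into at most $(S+2)K$ pieces of integer length. Apply the coupling independently to every piece and expert. On each piece, the largest error over all experts has expectation $O(L)$.

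Follow the best Brownian path, and keep its last expert in the leftover trials, which add zero expected gain. The Brownian gain of a path is its score plus $\tau/2$. So
$$\mathbb E\Gamma\ge\sqrt m\,\big(\mathbb EV_{S+1}(\tau)+\tau/2\big)-C(S+1)KL\ \ge\ \sqrt m\,(Q_1+\tau/2),$$
where $Q_1=Q-O(S+1)$ by Lemma 4 and $KL=O(\sqrt m)$.

If $Q_1\le0$ there is nothing to prove. Otherwise the right side is at least $\sqrt{2m\tau Q_1}$. Since $m\tau\ge T(1-1/m)$ and $Q_1/m=O(S+1)$, the theorem follows. □

Together with Lemma 1 and Theorem 4, this proves Theorem 1. The same adversary applies under the $k$-mistake rule.

**Corollary 1.** *For $n\ge16$, $S\ge0$ and $k\ge(S+1)\ln^4n$,*
$$M(n,S,k)=k+\sqrt{k\,\big((S+1)\ln n+S\ln\ln\ln n+O(S+\ln\ln n)\big)} .$$

*Proof.* The upper bound follows from Theorem 3, because $\Lambda/k=O(L^{-3})$.

For the lower bound, play $T=2k$ trials as in Theorem 5, with one unused expert always contradicting a fixed team member. The best comparator then has $k-\Gamma/2\le k$ mistakes, and the master has expected loss $k$. Continue with unanimous experts and fair labels until the best comparator has exactly $k$ mistakes. This takes $\Gamma$ trials on average, each costing the master $\frac12$. Hence $M\ge k+\mathbb E\Gamma/2$. □

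## 6 Conclusion

For segments of average length at least $\ln^4n$, the minimax cost of a shift is $\ln n+\ln\ln\ln n+O(1)$. Dividing the experts gives a solvable game with the right leading term, but it overstates the next term. A master facing whole experts does better by tying its floor to the leader.

Several questions remain. We have not determined the constant per shift, and we do not know whether independent coins attain it. Our algorithms are tuned with $S$ and with $T$ or $k$. We have not optimized the condition $T\ge(S+1)\ln^4n$. Finally, the term $-\frac12\ln\ln n$ is established only for the fixed-horizon prediction game. In the allocation and $k$-mistake games our bounds leave a gap of that order, which matters only when $S$ is below $\ln\ln n$.

## A Proof of Lemma 3

Write $Y=X^-+Y'+X^+$. Here $Y'$ is the score on the stretch between the two windows, and $X^-$ and $X^+$ are the best scores within the left and right windows. The three terms are independent. Each of $X^\pm$ is the maximum $X$ of a walk $0=s_0,s_1,\dots,s_{K-1}$ with $N(-\frac12,1)$ steps, where the left window is read backwards.

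We first show that, for every $r$ and all large $K$,
$$\mathbb E\big[e^X;\ \text{the maximum is at }r,\ X\le K\big]\ge c_3>0.\tag{6}$$
Weighting by $e^{s_r}$ turns the first $r$ steps into $N(\frac12,1)$ variables and leaves the others unchanged. The maximum is at $r$ if the first $r$ steps, read backwards, have positive partial sums and the later steps have negative partial sums.

Under the new law these two events are independent. Each has probability at least $\rho_0$, where $\rho_0>0$ is the probability that a walk with $N(\frac12,1)$ steps stays positive forever. Under the same law, $\Pr(s_r>K)\le e^{-K/8}$. So (6) holds with $c_3=\rho_0^2/2$.

The score $Y'$ is $N(-d/2,d)$, and its density at $x$ is
$$e^{-x}\,(2\pi d)^{-1/2}\exp\Big(-\frac{(x-d/2)^2}{2d}\Big).$$
Take $x=L+z-X^--X^+$ with $|z|\le K$ and $0\le X^\pm\le K$. Then $|x-d/2|\le4K$. Since $d$ is of order $K^2$, the density is at least an absolute constant times $e^{-z}e^{X^-}e^{X^+}/(nK)$.

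Apply (6) to both windows. For every pair $(a_0,b_0)$, the density of $Y-L$ jointly with the event $\{a=a_0,\ b=b_0\}$ is at least $c_4e^{-z}/(nK)$ on $|z|\le K$, for an absolute constant $c_4>0$.

The event $\xi>1/s$ means $z>-\ln(\pi_as)$, and this threshold is at least $-K$. Integrating over $z$ and summing over the entry points gives
$$\Pr(b=b_0,\ \xi>1/s)\ge\frac{c_4}{nK}\sum_{a_0}\big(\pi_{a_0}s-e^{-K}\big)=\frac{c_4\,(s-Ke^{-K})}{nK}\ge\frac{c_4s}{2nK}.\qquad\square$$
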